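# A SHORT PROOF OF THE EQUIVALENCE THEOREM FOR THE SYMMETRIC EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be real symmetric matrices, with $B$ positive definite. Queiroz, Júdice and Humes reduced the Eigenvalue Complementarity Problem (EiCP) and its generalization (GEiCP) to finding an equilibrium point of the Rayleigh quotient with positive value, and deduced a solvability criterion. In this note both results are derived from one algebraic identity, without the Kuhn-Tucker theorem or the gradient of the quotient. A single argument covers the two problems, and applies to any closed convex cone in $\mathbb R^n$.

*Mathematics Subject Classification.* Primary 90C33; Secondary 15A18, 90C30.

## 1. Introduction

Eigenvalue problems with sign constraints arise in the stability analysis of elastic systems with frictional contact [3] and in processes governed by complementarity conditions [10]. Given matrices $A,B\in\mathbb R^{n\times n}$ and a set $J\subseteq\{1,\dots,n\}$ with complement $\bar J$, the problem considered in [8] is

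$$
\text{(GEiCP)}_J:\ \text{Find }\lambda>0,\ x\neq0\text{ such that }
\begin{cases}
w=(\lambda B-A)x\\
x_J\ge0,\quad w_J\ge 0,\quad w_{\bar J}=0\\
w_J^Tx_J=0.
\end{cases}
$$

The case $J=\{1,\dots,n\}$ is called the (EiCP). Throughout this note $A$ and $B$ are symmetric and $B$ is positive definite.

The main theorem of Queiroz, Júdice and Humes [8, Propositions 9, 10, 13 and 14] has two parts. First, every equilibrium point of the Rayleigh quotient with positive value gives a solution. Here the quotient is maximized over the simplex for the (EiCP), and over $\{x \mid x_J\ge0,\ \|x\|_2=1\}$ for the (GEiCP). Second, a solution exists if and only if $x^TAx>0$ for some $x$ with $x_J\ge0$.

The original proof passes through the Kuhn-Tucker conditions and then shows that the multiplier of the normalization constraint vanishes. The aim here is a proof in which no multiplier arises. It consists of expanding one quadratic form, and it also gives the converse of the first part. The algorithms of [8] and their convergence are not discussed.

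Section 2 contains the identity on which the proof rests, and section 3 places the two problems in a common setting. The theorem is proved in section 4, where the argument is compared with earlier ones. Section 5 gives an independent proof of the solvability criterion, and section 6 concludes.

## 2. The Rayleigh Quotient

For $x\ne0$ the generalized Rayleigh quotient is

$$\rho(x)=\frac{x^TAx}{x^TBx}.$$

As in Dinkelbach's approach to fractional programming [4], the quotient is studied by freezing its value at one point and clearing the denominator.

**Lemma 1.** *Let $x\neq0$, $M=\rho(x)B-A$ and $w=Mx$. Then $w^Tx=0$, and for all $y\ne0$*

$$(y^TBy)\,\bigl(\rho(x)-\rho(y)\bigr)=2\,w^Ty+(y-x)^TM(y-x).\tag{1}$$

*Proof.* By the definition of $\rho$, the left-hand side equals $y^TMy$. Taking $y=x$ gives $w^Tx=x^TMx=0$. Since $M$ is symmetric, it follows that $(y-x)^TM(y-x)=y^TMy-2w^Ty$. □

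## 3. The Eigenvalue Complementarity Problem on a Cone

Let $K\subseteq\mathbb R^n$ be a closed convex cone, with dual cone $K^*=\{w\mid w^Tv\ge0\ \ \forall v\in K\}$. Consider

$$
\text{(EiCP)}_K:\ \text{Find }\lambda>0,\ x\neq0\text{ such that }
\begin{cases}
w=(\lambda B-A)x\\
x\in K,\quad w\in K^*\\
w^Tx=0.
\end{cases}
$$

Fix any norm $\|\cdot\|$ on $\mathbb R^n$. The conditions above are invariant under positive scaling of $x$, so it suffices to look for $x$ in the compact set

$$X=\{x\in K\mid \|x\|=1\}.$$

The two problems of [8] are obtained as follows.

- For the (EiCP), take $K=K^*=\mathbb R^n_+$ and the norm $\|\cdot\|_1$. Then $X$ is the simplex.
- For the (GEiCP)$_J$, take $K=\{x\mid x_J\ge0\}$ and the norm $\|\cdot\|_2$. Then $K^*=\{w\mid w_J\ge0,\ w_{\bar J}=0\}$.

A point $x\in X$ is an *equilibrium point* if $\rho$ does not increase to first order from $x$ within $X$. That is, for every $\varepsilon>0$,

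$$\rho(y)\le\rho(x)+\varepsilon\|y-x\|\quad\text{for all }y\in X\text{ close enough to }x.\tag{2}$$

This is the usual Fréchet notion of stationarity [9, Chapter 8], and every local maximizer has this property.

Every Kuhn-Tucker point of the two programs of [8] has it too. Write the normalization as $g(y)=1$, where $g(y)=\sum_i y_i$ or $g(y)=\|y\|_2$. At a Kuhn-Tucker point $x$, the function

$$L(y)=\rho(y)+u^Ty+\alpha(g(y)-1)$$

has zero gradient for some $\alpha\in\mathbb R$ and some $u\in K^*$ with $u^Tx=0$. Hence $\rho(y)\le L(y)=\rho(x)+o(\|y-x\|)$ on $X$. The results below therefore apply under either reading of the word "equilibrium".

## 4. The Equivalence Theorem

The following two propositions contain the main theorem of [8].

**Proposition 2.** *Let $x\in X$. The pair $(\lambda,x)$ solves the (EiCP)$_K$ if and only if $x$ is an equilibrium point and $\lambda=\rho(x)>0$.*

*Proof.* The condition $x^T(\lambda B-A)x=0$ says exactly that $\lambda=\rho(x)$. So, with $w$ as in Lemma 1, it must be shown that $x$ is an equilibrium point if and only if $w\in K^*$.

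In (1), the factor $y^TBy$ stays between two positive constants on $X$, and the last term is $O(\|y-x\|^2)$. Thus $x$ is an equilibrium point if and only if, for every $\varepsilon>0$,

$$w^Ty\ge-\varepsilon\|y-x\|\quad\text{for all }y\in X\text{ close enough to }x.\tag{3}$$

If $w\in K^*$, then $w^Ty\ge0$ on $X$ and (3) holds.

Conversely, assume (3) and let $v\in K$. For small $t>0$ put $s=\|x+tv\|$ and $y=(x+tv)/s\in X$. Since $w^Tx=0$ and $|1-s|\le t\|v\|$,

$$w^Ty=\frac ts\,w^Tv,\qquad \|y-x\|=\frac{\|tv+(1-s)x\|}{s}\le\frac ts\,2\|v\|.$$

As $t\to0$ the point $y$ tends to $x$, so (3) gives $w^Tv\ge-2\varepsilon\|v\|$ for every $\varepsilon>0$. Hence $w^Tv\ge0$, and $w\in K^*$. □

**Proposition 3.** *The (EiCP)$_K$ is solvable if and only if $\hat x^TA\hat x>0$ for some $\hat x\in K$.*

*Proof.* A solution $(\lambda,x)$ satisfies $x\in K$ and $x^TAx=\lambda x^TBx>0$. Conversely, given $\hat x$, let $x$ maximize $\rho$ on the nonempty compact set $X$. Then $x$ is an equilibrium point and $\rho(x)\ge\rho(\hat x/\|\hat x\|)>0$, so Proposition 2 applies. □

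This completes the proof. The first choice of cone and norm in section 3 gives Propositions 9 and 10 of [8], and the second gives Propositions 13 and 14.

The multipliers of [8] can be read off afterwards. Identity (1) shows that $\nabla\rho(x)=-2w/(x^TBx)$. So in both programs every equilibrium point is a Kuhn-Tucker point, with $\alpha=0$ and $u=2w/(x^TBx)$.

**Comparison with earlier proofs.** The proof in [8] uses the gradient of the quotient, the necessity of the Kuhn-Tucker conditions, and the elimination of $\alpha$. It is written for the simplex, and the (GEiCP) is left to analogy. Ling, He and Qi [6, Proposition 3.1 and Theorem 3.1] follow the same route for tensors, and verify the constraint qualification explicitly. Above, identity (1) replaces these steps, and the normalization disappears when the factor $t/s$ cancels.

The closest argument without multipliers is the variational inequality formulation, see [5] and [6, Theorem 2.1]. It uses $w^Tx=0$ to turn the inequalities $w^T(y-x)\ge0$, for $y$ in a compact convex base of $K$, into $w\in K^*$. That observation is also used here. Together with the gradient formula and the first-order optimality condition on a convex set, it gives a proof for the simplex that is about as short as the present one. For the (EiCP) alone, the gain over that argument is therefore small. However, when $\bar J\ne\emptyset$ the cone of the (GEiCP)$_J$ contains a line and has no such base. The proof above needs no convexity of $X$, and so treats both problems at once.

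The variation $x+tv$ is classical. In particular, if $x$ is a global maximizer and $K=\mathbb R^n_+$, then $M$ is copositive and $x^TMx=0$, and the conclusion $Mx\ge0$ is a known property of zeros of copositive matrices [2, p. 200]. Variational descriptions of eigenvalues on general cones appear in [10, 11]. No novelty is claimed for these ingredients or for the passage to general cones, only for the economy of the argument.

## 5. Solvability without Normalization

Section 4 does not depend on this section. If only the solvability criterion is wanted, the quotient and the set $X$ can be dropped as well, by letting the length of $x$ carry the eigenvalue. Consider

$$f(x)=(x^TBx)^2-2x^TAx,\qquad \nabla f(x)=4\bigl[(x^TBx)B-A\bigr]x.$$

For $B=I$ this function is known from unconstrained variational principles for ordinary eigenvalues [1, 7]. It is mentioned in [8, section 2] for positive definite $A$, but is not used there. No definiteness of $A$ is needed below.

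**Proposition 4.** *If $\hat x^TA\hat x>0$ for some $\hat x\in K$, then $f$ attains its minimum on $K$, and every minimizer $x$ solves the (EiCP)$_K$ with $\lambda=x^TBx$.*

*Proof.* Since $B$ is positive definite, $f(x)\to\infty$ as $\|x\|\to\infty$, so a minimizer $x$ exists. Since $f(t\hat x)<0=f(0)$ for small $t>0$, it follows that $x\ne0$ and $\lambda>0$. Put $w=(\lambda B-A)x=\frac14\nabla f(x)$. Minimality along $x+tv$, with $v\in K$ and $t\ge0$, gives $w^Tv\ge0$. Minimality along the ray through $x$ gives $w^Tx=0$. □

It is observed in [8, section 4] that adding the normalization as a constraint yields a nonlinear complementarity problem whose Jacobian is not symmetric. The scaling $x^TBx=\lambda$ avoids this difficulty. Under it, the solutions of the (EiCP)$_K$ are exactly the nonzero solutions of the complementarity problem on $K$ for the map $\nabla f$, whose Jacobian is symmetric.

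## 6. Conclusions

For symmetric $A$ and symmetric positive definite $B$, the equivalence theorem and the solvability criterion of [8] have been obtained from identity (1) and the existence of a maximum on a compact set. The (EiCP) and the (GEiCP) require no separate treatment. Symmetry enters in the expansion of $(y-x)^TM(y-x)$, and the argument does not extend to asymmetric matrices.
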